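# MANY MODES THAT LAST: NUMBER VERSUS RESILIENCE IN SUMS OF ISOTROPIC GAUSSIAN KERNELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A sum of isotropic Gaussian kernels of common width can have more modes than kernels. Edelsbrunner, Fasy, and Rote showed that the regular $n$-simplex supports one extra mode, whose resilience grows like $\sqrt n$. We construct $n$ unit kernels with $2^{\Omega(n)}$ modes of resilience $\Omega(\sqrt n)$, and we study how the number of modes falls as they are required to last longer. Let the width grow by a factor $\rho\ge2$, leave the dimension unrestricted, and count modes that stay a small fixed multiple of the width apart. With arbitrary positive weights, the maximum number of non-degenerate modes that can be followed throughout is $\exp\Theta(n/\ln\rho+\ln n)$. With equal weights, the same expression gives the maximum number of modes present at every width, while the maximum number that can be followed lies between $\exp\Omega(n/\rho^{\kappa})$ and $\exp O(n\ln\rho/\rho^2+\ln^2n)$, for an absolute constant $\kappa$.

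Keywords: Gaussian kernels, scale space, modes, resilience, probabilistic method, metric entropy.

## 1. INTRODUCTION

Smoothing a point set with ever wider Gaussian kernels is a standard way of looking for clusters. The local maxima, or *modes*, of the smoothed function represent the clusters, and a mode earns trust by surviving over a long range of widths. On the line, the number of modes never increases with the width [16], so $n$ points give at most $n$ modes.

This fails in higher dimensions. Carreira-Perpiñán and Williams [7], extending an example of Duistermaat, found an extra mode at the barycenter of a regular simplex. The Main Theorem of Edelsbrunner, Fasy, and Rote [8] states that it is the only extra mode, and that it exists for an interval of scale factors of length $\Theta(\sqrt n)$. The endpoints of this interval have ratio $O(\sqrt n)$. The same paper uses products of triangles to get $n^{1.261}$ modes from $n$ kernels. We know of no published superpolynomial lower bound for kernels of a common width, even at a single width; see the account in [13]. The construction in [1] uses unequal covariances. In the other direction, the number of modes is finite [2, 12], it is at most $2^{O(n^2)}$ [1, 10], and it is at most four for three kernels [11].

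We strengthen the theorem of [8] in both number and resilience. In the normalization used there, exponentially many modes have resilience $\Omega(\sqrt n)$ at the same time. With equal weights, there can be more modes than kernels during an interval of widths whose endpoints have ratio $\exp\Omega(n/\ln n)$. With unequal weights, more than $n$ modes can be followed individually through such an interval. The last two statements are instances of a trade-off that we determine up to constant factors in the exponent. For individually followed modes and equal weights, we prove that the trade-off is polynomial rather than logarithmic in the ratio, but we do not find the exact power. All our constructions use a dimension that grows with $n$, and all our upper bounds concern modes separated by a fixed multiple of the width.

*Outline.* Section 2 defines the quantities we count and collects tools. Section 3 constructs the modes, carries them across widths, and proves the upper bounds. Section 4 lists open questions. Appendix A contains a probabilistic computation.

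## 2. BACKGROUND

We first fix the terminology, and then introduce three tools.

### 2.1. Modes and Trajectories.

A *configuration* consists of centers $\mu_1,\dots,\mu_n$ in a Euclidean space of any dimension, with weights $w_i>0$. It is *unweighted* if all weights are equal. At *width* $\sigma$, it defines
$$G_\sigma(x)=\sum_{i=1}^n w_i\,e^{-|x-\mu_i|^2/2\sigma^2}.$$
A *unit kernel* has weight $1$ and width $\sigma_0=1/\sqrt{2\pi}$. In [8], unit kernels are placed at the points $s\mu_i$, where the $\mu_i$ have pairwise distance $\sqrt2$, and the *resilience* of a mode is the length of the interval of $s$ during which it exists. Up to a similarity, this amounts to taking $\sigma=\sigma_0/s$.

*Shares.* The *share* $p_i$ of a kernel at $x$ is its value divided by $G_\sigma(x)$. Let $\mu$ be the random center with distribution $p$. Differentiating $\ln G_\sigma$ twice shows that every mode satisfies
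$$x=\mathbb E\mu,\qquad \operatorname{Cov}\mu\preceq\sigma^2I. \tag{1}$$

*Three counts.* A *trajectory* on $[1,\rho]$ is a continuous map $\sigma\mapsto x(\sigma)$ such that $x(\sigma)$ is a non-degenerate mode of $G_\sigma$. Points are *$\delta$-separated* at width $\sigma$ if their pairwise distances are at least $\delta\sigma$. Trajectories are $\delta$-separated if this holds at every width. Maximizing over configurations of at most $n$ kernels, we define:

- $\mathsf W_\delta(n,\rho)$, the largest number of $\delta$-separated trajectories on $[1,\rho]$;
- $\mathsf U_\delta(n,\rho)$, the same for unweighted configurations;
- $\mathsf S_\delta(n,\rho)$, the largest $m$ such that one unweighted configuration has $m$ $\delta$-separated modes at each width in $[1,\rho]$.

### 2.2. Tools.

*Sampling.* The following is Maurey's empirical method [14].

**Lemma (Sampling Lemma).** *Let $Z$ be a random vector with values in a set of at most $m+1$ points, and let $\mathbb E|Z-c|^2\le R^2$ for some point $c$. For each integer $s\ge1$, the mean $\mathbb EZ$ lies within $R/\sqrt s$ of an average of $s$ points of the set, with repetitions allowed. The number of such averages is at most*
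$$\binom{m+s}{s}\le e^{2\sqrt{ms}}. \tag{2}$$

*Proof.* The average of $s$ independent copies of $Z$ has mean squared error at most $R^2/s$. Moreover, $\binom{m+s}s=\sum_i\binom mi\binom si\le\sum_i(ms)^i/i!^2\le e^{2\sqrt{ms}}$. $\square$

*Gaussian matrices.* Let $\Gamma$ be a $k\times d$ matrix with independent standard normal entries and rows $g_j$. We use three known facts.

- **(F1)** $\|\Gamma\|\le\sqrt k+\sqrt d+s$ with probability at least $1-2e^{-s^2/2}$; see [17].
- **(F2)** For fixed $q_j\ge0$, with probability at least $1-2e^{-d}$,
$$\Big\|\sum q_j(g_jg_j^T-I)\Big\|\le C\Big(\sqrt{d\textstyle\sum q_j^2}+d\max q_j\Big),$$
where $C$ is absolute. This is Bernstein's inequality applied on a $\frac14$-net of the sphere; see [17].
- **(F3)** Any two closed, convex, centrally symmetric conditions on $\Gamma$ are non-negatively correlated. This is Royen's theorem [15].

*Power series.* To solve an infinite family of equations at once, we work in a weighted Fock space. Let $\mathcal H$ be the real Hilbert space of formal series $f=\sum_wf_w\,w$, where $w$ runs over the finite words in non-commuting letters $X_1,X_2,\dots$, with
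$$\|f\|^2=\sum_w(1+|w|)^2f_w^2.$$
We identify real numbers with multiples of the empty word. A word of length $m$ splits in $m+1$ ways, and $\sum_{i=0}^m\big(\frac{1+m}{(1+i)(1+m-i)}\big)^2<9$. The Cauchy–Schwarz inequality therefore gives $\|ff'\|\le3\|f\|\|f'\|$. On the ball of radius $r$, it follows that $f^k$ is bounded by $(3r)^k$ and is $k(3r)^{k-1}$-Lipschitz. Hence $\exp f$ is bounded by $e^{3r}$ and is $e^{3r}$-Lipschitz.

For $v$ in the unit ball of $\ell^2$, substituting $v_k$ for $X_k$ gives a real number $f(v)$. Substitution preserves sums and products, it is continuous in $v$, and $|f(v)|\le2\|f\|$. We give $\mathcal H^d$ its Hilbert norm. Real matrices then act on $\mathcal H$-valued vectors with their usual operator norms.

## 3. ANALYSIS

The construction has three stages. We first find $O(d)$ vectors in $\mathbb R^d$ that give exponentially many approximate modes. We then turn these into true modes that tolerate a slight random dilation of the vectors. Finally, we superimpose dilated copies so that, as the width grows, each copy hands the modes to the next. After that, we prove the upper bounds and state the Main Theorem.

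### 3.1. Approximate Modes.

Let $K,\theta,\lambda,\zeta$ be positive parameters. Take vectors $g_1,\dots,g_N\in\mathbb R^d$, each with a *threshold* $\tau_j\in\{\frac98\theta^2,\frac32\theta^2\}$. Write $\Gamma$ for the matrix with rows $g_j$, and $\Gamma_T$ for its restriction to the rows in $T$. For $z\in\mathbb R^d$, set $y_j=\langle g_j,z\rangle$, $q_j=e^{y_j-\tau_j}$, and
$$r=\sum_jq_j(g_j-\lambda z),\qquad M=\sum_jq_j\big[\lambda I-(g_j-\lambda z)(g_j-\lambda z)^T\big].$$
Up to a common positive factor, $r$ and $-M$ are the gradient and the Hessian at $z$ of $\sum_j\exp(\langle g_j,x\rangle-\tau_j-\lambda|x|^2/2)$. We call $z$ a *candidate* if
$$|z|=\theta,\qquad |y_j|\le\tau_j+1\ \text{ for all }j,\qquad |r|\le\zeta d,\qquad M\succeq\tfrac12Kd\,I. \tag{3}$$

Below, $C$ denotes constants that depend on none of the parameters, and $C_\theta$ denotes constants that depend only on $K$ and $\theta$. Both may change from line to line.

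**Lemma (Candidate Lemma).** *Let $K$ be sufficiently large, and let $\theta$ be sufficiently large in terms of $K$. There are $\lambda\in(1,2)$ and $\gamma>0$ with the following property. For every $\zeta\in(0,1)$ and all sufficiently large $d$, there are $N$ vectors with thresholds, $d\le N\le C_\theta d$, that have $4^d$ candidates at pairwise distance at least $\zeta$, and that satisfy*
$$\|\Gamma_T\|\le3\sqrt d\quad\text{whenever } |T|\le\gamma d. \tag{4}$$

The proof is in Appendix A. Note that (4) implies $|g_j|^2\le9d$ and, by partitioning the rows, $\|\Gamma\|^2\le C_\theta d$.

### 3.2. Flexible Modes.

We call a positive random variable $A$ with finitely many values *$\eta$-tight* if $\mathbb Ee^{|A-1|/\eta}\le2$. Given vectors $a_j\in\mathbb R^d$, define
$$F_A(x)=e^{-|x|^2/2}\sum_j\mathbb E\,e^{A\langle a_j,x\rangle}.$$

**Lemma (Flexibility Lemma).** *There are absolute constants $C_0$, $\delta_0\in(0,1)$, and $0<\eta\le1/(C_0+2)$ with the following property. For all sufficiently large $d$, there are between $d$ and $C_0d$ vectors $a_j\in\mathbb R^d$, with $|a_j|^2\le9d$, and $2^d$ maps $A\mapsto x_i(A)$ defined on the $\eta$-tight variables, such that:*

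1. *the $x_i(A)$ are non-degenerate modes of $F_A$ at pairwise distance at least $2\delta_0$;*
2. *$|\langle a_j,x_i(A)\rangle|\le C_0$ for all $i$ and $j$;*
3. *$x_i(A)$ varies continuously whenever all moments of $A$ do.*

The point is that $\eta$ does not depend on $d$. The obstacle is that a small displacement $u$ of a mode can change an exponent $\langle g_j,x\rangle$ by about $|u|\sqrt d$. We will shorten the few vectors for which the change is large. The necessary repair depends on the candidate, but there are so few possible repairs that many candidates share one.

*Proof.* We fix constants in the following order: $K$ large; $\theta$ large, with $e^{3\theta^2/8}$ an integer; a small radius $\omega$; a small $\zeta\le\omega$; and a small $\eta\le\omega$. We write $o(1)$ for quantities that tend to zero with $\omega$, uniformly in $d$, $\zeta$, $\eta$, and the candidate. Apply the Candidate Lemma and fix a candidate $z$.

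*Shortening the vectors.* For $y\in\mathcal H$ with $\|y\|\le2\theta^2$, let
$$\Lambda(y)=1+\sum_{k\ge1}X_k(2\eta y)^k,\qquad L(y)=\Lambda(y)e^y,\qquad L'(y)=(\Lambda(y)+\Lambda'(y))e^y,$$
where $\Lambda'$ is the termwise derivative. On this ball, $L-\exp$ and $L'-\exp$ are bounded by $C_\theta\eta$ and are $C_\theta\eta$-Lipschitz.

Let $\Pi_s$ be the radial projection of $\mathcal H$ onto the ball of radius $s$. Then $\Pi_sh$ is $1$-Lipschitz in each of $s$ and $h$. For $0\le t\le\tau_j/4$ and $h\in\mathcal H$, put $\beta=\beta_j(t)=1-4t/\tau_j$ and
$$P_j(t,h)=e^{-\tau_j}\beta L'\big(\beta(y_j+\Pi_{t+3}h)\big),\qquad Q_j(t,h)=e^{-\tau_j}L\big(\beta(y_j+\Pi_{t+3}h)\big).$$
The arguments have norm at most $\frac54\tau_j+4\le2\theta^2$. For $t>\tau_j/4$, we let $\beta_j,P_j,Q_j$ keep their values at $\tau_j/4$. We need two properties.

- **(a)** $P_j$ and $Q_j$ are bounded by $C$ and are $C$-Lipschitz in $(t,h)$.
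- **(b)** $P_j(0,h)-q_j(1+h)$ and $Q_j(0,h)-q_j(1+h)$ have norm at most $C_\theta\eta$ at $h=0$, and are $o(1)$-Lipschitz for $\|h\|\le\sqrt\omega$.

Since $\eta$ is chosen last, it suffices to check both with $\exp$ in place of $L$ and $L'$. Then $P_j=\beta Q_j$ and $Q_j=e^{\beta y_j-\tau_j}\exp(\beta\Pi_{t+3}h)$, which gives (b). For (a), the exponent $\beta y_j-\tau_j$ is at most $1-4t$ and is $5$-Lipschitz in $t$, while $\beta\Pi_{t+3}h$ is $C$-Lipschitz in $(t,h)$. The norm and the local Lipschitz constant are thus at most $Ce^{1-4t}e^{3(t+3)}\le C$.

*Two estimates.* For $V\in[0,\infty)^N$ and $u\in\mathcal H^d$, write $h_j=\langle g_j,u\rangle$ and define
$$R_V(u)=\sum_j\big[P_j(V_j,h_j)\,g_j-\lambda Q_j(V_j,h_j)\,(z+u)\big].$$
Suppose that $V,V'$ have at most $\omega d$ non-zero entries each, and that $\|u\|,\|u'\|\le\omega$. We claim
$$\|R_V(u)-R_V(u')+M(u-u')\|\le Cd\,\|u-u'\|, \tag{5}$$
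$$\|R_V(u)-R_{V'}(u)\|\le C\sqrt d\,|V-V'|. \tag{6}$$

To prove (5), let $T$ be the set of $j$ with $V_j\neq0$, $\|h_j\|>\sqrt\omega$, or $\|h_j'\|>\sqrt\omega$. Then $|T|\le\omega d+2\omega\|\Gamma\|^2=o(1)d$, so (4) applies to $T$. Write the increment of $P_j$ as $q_j(h_j-h_j')+e_j$. By (a) and (b), $\|e_j\|$ is at most $C\|h_j-h_j'\|$ for $j\in T$, and at most $o(1)\|h_j-h_j'\|$ otherwise. Hence
$$\Big\|\sum e_jg_j\Big\|\le\big(C\|\Gamma_T\|^2+o(1)\|\Gamma\|^2\big)\|u-u'\|\le Cd\,\|u-u'\|.$$
The corresponding errors for the $Q_j$ have a sum of norm at most
$$\big(C\sqrt{|T|}\,\|\Gamma_T\|+o(1)\sqrt N\,\|\Gamma\|\big)\|u-u'\|=o(1)d\,\|u-u'\|,$$
and this estimate survives multiplication by $\lambda z$.

Next, $\sum Q_j$ is within $o(1)d$ of $\sum q_j$ and is $C_\theta d$-Lipschitz in $u$. The increment of $(\sum Q_j)u$ is therefore $(\sum q_j)(u-u')$, up to an error $o(1)d\,\|u-u'\|$. The main terms add up to
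$$\sum_jq_j\big[(g_j-\lambda z)g_j^T-\lambda I\big](u-u')=(-M+\lambda rz^T)(u-u').$$
Since $\|\lambda rz^T\|\le2\theta\zeta d=o(1)d$, we get (5).

For (6), let $T$ be the union of the two supports. By (a), the left side is at most $(C\|\Gamma_T\|+C_\theta\sqrt{|T|})\,|V-V'|$, which gives the claim.

*Iteration.* Start with $u_0=0$ and $V^0=0$, and set
$$u_{k+1}=u_k+M^{-1}R_{V^k}(u_k),\qquad c^k_j=\big\lfloor2^k\|\langle g_j,u_{k+1}-u_k\rangle\|\big\rfloor,\qquad V^{k+1}=V^k+2^{-k}c^k.$$
We prove by induction that $\Delta_k=\|u_{k+1}-u_k\|$ is at most $4^{-k}\zeta/16$. By (b), $\|R_0(0)\|\le\zeta d+C_\theta\eta d\le2\zeta d$. Thus $\Delta_0\le4\zeta/K\le\zeta/16$.

Assume the bound up to $k$. Then $u_0,\dots,u_{k+1}$ have norm at most $\zeta/12$. Since the $c_j^i$ are non-negative integers,
$$\sum_jc^i_j\le\sum_j(c^i_j)^2\le4^i\|\Gamma\|^2\Delta_i^2\le C_\theta\zeta^24^{-i}d\qquad(i\le k). \tag{7}$$
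For small $\zeta$, it follows that $V^{k+1}$ has at most $\omega d$ non-zero entries, and (4) gives $|V^{k+1}-V^k|\le3\sqrt d\,\Delta_k$. Now $R_{V^k}(u_k)=M(u_{k+1}-u_k)$, so (5) and (6) imply $\|R_{V^{k+1}}(u_{k+1})\|\le Cd\,\Delta_k$. Therefore $\Delta_{k+1}\le(2C/K)\Delta_k\le\Delta_k/4$. Here we use that $C$ does not depend on $K$ or $\theta$.

The iteration converges to a pair $(u,V)$ with
$$R_V(u)=0,\qquad\|u\|\le\zeta/12,\qquad\|\langle g_j,u\rangle\|\le\sum_k2^{-k}(c_j^k+1)=V_j+2. \tag{8}$$

*A common repair.* The vector $V$ is determined by the integer vectors $c^k$. By (7) and (2), the number of possibilities is at most
$$\exp\Big(\sum_{k\ge0}2\sqrt{N\,C_\theta\zeta^24^{-k}d}\Big)\le e^{C_\theta\zeta d}\le2^d$$
for small $\zeta$. Hence $2^d$ of the $4^d$ candidates produce the same $V$. We keep these candidates and write $\beta_j=\beta_j(V_j)$.

*Substitution.* For an $\eta$-tight $A$, let $v_k=\mathbb E(A-1)^k/(k!(2\eta)^k)$. Then $|v_k|\le2^{-k}$. So $v$ lies in the unit ball of $\ell^2$ and varies continuously with the moments. Substituting $v$ turns $L(y)$ into $\mathbb Ee^{Ay}$, and $L'$ into its derivative.

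By (8), the projection $\Pi_{V_j+3}$ acts as the identity near $h_j$ whenever $\beta_j>0$. It has no effect when $\beta_j=0$. Put $x=z+u(v)$ and
$$f(x')=e^{-\lambda|x'|^2/2}\sum_je^{-\tau_j}\,\mathbb E\,e^{A\beta_j\langle g_j,x'\rangle}.$$
For all small $b\in\mathbb R^d$, we then have
$$R_V(u+b)(v)=e^{\lambda|x+b|^2/2}\,\nabla f(x+b).$$
Thus $x$ is a critical point of $f$. By (5), $e^{\lambda|x|^2/2}$ times its Hessian is within $2Cd<Kd/2$ of $-M$, so $x$ is a non-degenerate mode. Also, $|x-z|\le\zeta/6$ and $|\beta_j\langle g_j,x\rangle|\le4\theta^2$.

Finally, let $a_j=\beta_jg_j/\sqrt\lambda$, and list each vector of the smaller threshold $e^{3\theta^2/8}$ times. Then $F_A(\sqrt\lambda\,x')$ is a constant multiple of $f(x')$. The points $\sqrt\lambda\,x$ have the required properties, with $\delta_0=\zeta/4$. $\square$

### 3.3. Passing the Modes On.

We now realize $F_A$ at every width by a single configuration. The extra coordinates in this construction come in mirror pairs, so they do not move the modes.

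**Lemma (Relay Lemma).** *There is an absolute constant $\kappa$ such that, for all sufficiently large $d$ and all $\rho\ge2$, each of the following can have $2^d$ trajectories on $[1,\rho]$ that are $2\delta_0$-separated:*

1. *a configuration of $O(d\ln\rho)$ kernels;*
2. *an unweighted configuration of $O(d\rho^\kappa)$ kernels whose pairwise distances lie in $[R,3R]$, for some $R\ge\rho\sqrt d$.*

*Proof.* Take the vectors of the Flexibility Lemma. Let $\xi=\eta/10$ and $\alpha_k=e^{k\xi}$, for $0\le k\le\lceil\ln\rho/\xi\rceil$. The largest of these, $\alpha_*$, lies in $[\rho,2\rho]$. We will choose numbers $D,R$ and multiplicities $m_k$ at the end.

For each $j$ and $k$, add $m_k$ new orthonormal directions to $\mathbb R^d$. For each such direction $e$, place two kernels of weight $\alpha_k^D/m_k$ at
$$\alpha_ka_j\pm\ell_{jk}\,e,\qquad\text{where}\quad\ell_{jk}^2=R^2+\alpha_k^2(D-|a_j|^2).$$
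Both centers have squared norm $R^2+D\alpha_k^2$. For $x\in\mathbb R^d$, it follows that $G_\sigma(\sigma x)$ equals $F_A(x)$ times a factor independent of $x$. Here $A$ takes the value $A_k=\alpha_k/\sigma$ with probability $\pi_k$ proportional to $A_k^De^{-DA_k^2/2}$.

*Tightness.* Write $s_k=\ln A_k$ and $\psi(s)=(e^{2s}-1)/2-s$, so that $\pi_k$ is proportional to $e^{-D\psi(s_k)}$. For $\sigma\in[1,\rho]$, some $|s_k|$ is at most $\xi/2$, and there $\psi\le\xi^2$. For $|s|\ge2\xi$, we have
$$\psi(s)-\xi^2\ge c\,(|s|+|e^s-1|)$$
with $c=c(\xi)>0$. Indeed, the quotient is continuous, positive, and bounded away from zero at $\pm\infty$.

When $Dc\ge1/\eta$, the terms with $|s_k|\ge2\xi$ therefore contribute at most $\sum e^{-Dc|s_k|}$ to $\mathbb Ee^{|A-1|/\eta}$. This tends to zero as $D$ grows, uniformly in $\sigma$ and $\rho$. The other terms contribute at most $e^{3\xi/\eta}<3/2$. So $A$ is $\eta$-tight for all $D$ above an absolute constant $D_0$. The maps $\sigma\mapsto\sigma x_i(A)$ are then $2\delta_0$-separated trajectories of the restriction of $G_\sigma$ to $\mathbb R^d$.

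*The new directions.* By reflection symmetry, all first derivatives and all mixed second derivatives that involve a new direction vanish on $\mathbb R^d$. The second derivative along $e$ has the sign of $p\,\ell_{jk}^2/\sigma^2-1$, where $p$ is the total share of the corresponding pair.

At our modes, Jensen's inequality gives $\mathbb Ee^{A\langle a_j,x_i(A)\rangle}\ge e^{-2C_0}$ for each of the at least $d$ vectors. Tightness gives $\pi_k\le2e^{-|A_k-1|/\eta}$. Since $1/\eta\ge C_0+2$, we obtain
$$p\le\frac{\pi_ke^{C_0A_k+2C_0}}{m_kd}\le\frac{C_1}{(1+A_k^2)\,m_kd}$$
with $C_1$ absolute. Also $\ell_{jk}^2/\sigma^2\le R^2+DA_k^2$. We thus have trajectories in the full space provided
$$m_kd>C_1\max\{R^2,D\}. \tag{9}$$

*The parameters.* For Claim 1, take $R=0$, $D=10d$, and $m_k=\lceil11C_1\rceil$. Then $\ell_{jk}^2>0$, (9) holds, and there are $O(d\ln\rho)$ kernels.

For Claim 2, fix a constant $D\ge D_0$ for which $e^{\xi D}$ is an integer, and let $d\ge D$. Take $R^2=18d\alpha_*^2$ and $m_k=\lceil19C_1\alpha_*^2\rceil\alpha_k^D$. Then (9) holds, all weights are equal, and there are $O(d\rho^{D+2})$ kernels. The bounds on the distances follow from $\ell_{jk}^2\ge R^2/2$ and $R^2+D\alpha_k^2\le2R^2$. $\square$

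### 3.4. Upper Bounds.

In this subsection, $0<\delta\le1$, $n\ge2$, and $C_\delta$ denotes constants that depend only on $\delta$. The first lemma says that all widths draw on a single budget of size $O(n)$. Its proof applies the Sampling Lemma along a chain of nets, a technique known from entropy estimates for convex hulls [4, 5].

**Lemma (Budget Lemma).** *Consider any configuration of at most $n$ kernels and $J$ distinct integers $j$. For each $j$, let $\mathcal X_j$ be a non-empty set of $\delta$-separated modes at width $2^j$. Then*
$$\sum_j\ln|\mathcal X_j|\le C_\delta\,(n+J\ln n).$$

*Proof.* Choose nested sets of centers $\mathcal N_k\supseteq\mathcal N_{k+1}$, for $k\in\mathbb Z$, where $\mathcal N_k$ is maximal with pairwise distances greater than $2^k$. Put
$$m_k=|\mathcal N_k\setminus\mathcal N_{k+1}|,\qquad B_k=\sum_i2^{-|i-k|/2}m_i.$$
Then $\sum_kB_k\le6n$ and $m_i\le B_i\le2^{|i-k|/2}B_k$. A ball of radius $2^{k+2}$ contains at most one point of $\mathcal N_{k+3}$, and hence at most $1+2B_k$ points of $\mathcal N_{k-2}$.

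*The level of a mode.* Let $x\in\mathcal X_j$ and $\sigma=2^j$, and let $\mu$ be the random center in (1). Consider the vectors from $x$ to the points of $\mathcal N_{k-2}$ within distance $2^{k+1}$. They span a subspace of dimension at most $1+2B_k$. If $2^{k-1}<|\mu-x|\le2^k$, then the projection of $\mu-x$ to this subspace has length at least $2^{k-2}$. By (1), this event has probability at most $16\cdot4^{j-k}(1+2B_k)$. Summing over $k$ and all larger indices gives
$$\mathbb P(|\mu-x|>2^{k-1})\le C4^{j-k}(1+B_k).$$
Define the *level* of $x$ as the least $k\ge j$ with $\mathbb P(|\mu-x|>2^k)\le\delta^2/64$. It satisfies
$$1\le4^{k-j}\le C_\delta(1+B_k). \tag{10}$$
In particular, at most $C_\delta\ln n$ levels occur for each $j$.

*Modes of one level.* Suppose $x$ has level $k$, and condition $\mu$ on $|\mu-x|\le2^k$. By (1) and the Cauchy–Schwarz inequality, this moves the mean by at most $\delta\sigma/7$. Using a fixed rule for ties, let $\nu_j\in\mathcal N_j$ be nearest to $\mu$, and let $\nu_{i+1}\in\mathcal N_{i+1}$ be nearest to $\nu_i$. Then
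$$\mu=(\mu-\nu_j)+\sum_{i=j}^{k-1}(\nu_i-\nu_{i+1})+\nu_k.$$
The first term has length at most $\sigma$ and takes at most $n$ values. The $i$-th term of the sum has length at most $2^{i+1}$ and takes at most $m_i+1$ values. Now fix a center within $2^k$ of $x$, for which there are at most $n$ possibilities. The last term lies within $2^{k+2}$ of that center, so it takes at most $1+2B_k$ values. Apart from this choice of a center, the lists of values do not depend on $x$.

Let $s=\lceil(100/\delta)^2\rceil$. Apply the Sampling Lemma to each term, using $s$ samples for the first and $s2^{k+i-2j}$ samples for the term with index $i$, where $i=k$ for the last. The total error is at most
$$\frac\sigma{\sqrt s}\Big(1+4\sum_{i\le k}2^{(i-k)/2}\Big)\le0.15\,\delta\sigma.$$
The resulting point is at distance less than $\delta\sigma/2$ from $x$, so it determines $x$ within $\mathcal X_j$. By (2), the logarithm of the number of such points is at most
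$$C_\delta\Big(\ln n+2^{k-j}\sum_{i\le k}2^{(i-k)/4}\sqrt{B_k}\Big)\le C_\delta\big(\ln n+2^{k-j}\sqrt{B_k}\big).$$

*Summation.* For each $j$, the same bound holds for $\ln|\mathcal X_j|$, with $k$ the most frequent level. If $B_k<1$, then (10) shows that the second term is at most $C_\delta$. For a fixed $k$ with $B_k\ge1$, the sum of $2^{k-j}\sqrt{B_k}$ over all $j$ that satisfy (10) is geometric and at most $C_\delta B_k$. Since $\sum B_k\le6n$, the claim follows. $\square$

For equal weights, trajectories obey a further constraint. It comes from the familiar expression of $\ln G_\sigma$ as a free energy; see for example [6, 11].

**Lemma (Entropy Lemma).** *For $\rho\ge2$, we have $\ln\mathsf U_\delta(n,\rho)\le C_\delta(n\ln\rho/\rho^2+\ln^2n)$.*

*Proof.* Let all weights be $1$, and parameterize a trajectory by $t=\sigma^{-2}\in[t_0,1]$, with $t_0=\rho^{-2}$. It is smooth by the implicit function theorem. Write $g(t,x)=\ln G_\sigma(x)$, $\Phi(t)=g(t,x(t))$, and $E(t)=\frac12\mathbb E|\mu-x(t)|^2$. Then $\Phi'=-E$ and
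$$\Phi''=g_{tt}-g_{tx}^Tg_{xx}^{-1}g_{tx}\ge0,$$
because $g_{tt}$ is a variance and $g_{xx}$ is negative definite. Thus $E'\le0$.

The entropy of the shares is $H=\Phi+tE$. It lies in $[0,\ln n]$ and satisfies $H'=tE'$. Hence
$$t_0\big(E(t_0)-E(1)\big)\le H(t_0)-H(1)\le\ln n.$$
By (1), $2E(1)\le n$. At width $\rho$, we conclude that
$$\mathbb E|\mu-x|^2\le\rho^2\,(n/\rho^2+2\ln n).$$
By the Sampling Lemma, the endpoint of the trajectory is within $\delta\rho/3$ of an average of $s=\lceil9\delta^{-2}(n/\rho^2+2\ln n)\rceil$ centers. Separated trajectories give different averages. The logarithm of the number of averages is at most $s\ln(e(1+n/s))$, and $n/s\le\min\{\rho^2,n\}$. $\square$

### 3.5. Many Resilient Modes.

*Summary.* Combining the constructions with the upper bounds gives the trade-off.

**Main Theorem.** *There are absolute constants $\delta_0,\kappa>0$ such that the following holds for $0<\delta\le\delta_0$, $n\ge2$, and $\rho\ge2$, with implied constants that depend only on $\delta$.*

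1. *For trajectories with arbitrary weights,*
$$\ln\mathsf W_\delta(n,\rho)=\Theta\Big(\frac n{\ln\rho}+\ln n\Big).$$
2. *For the number of modes present at every width, with equal weights,*
$$\ln\mathsf S_\delta(n,\rho)=\Theta\Big(\frac n{\ln\rho}+\ln n\Big).$$
3. *For trajectories with equal weights,*
$$\Omega\Big(\frac n{\rho^\kappa}+\ln n\Big)\le\ln\mathsf U_\delta(n,\rho)\le O\Big(\frac{n\ln\rho}{\rho^2}+\ln^2n\Big).$$

*Proof.* The interval $[1,\rho]$ contains at least $\log_2\rho$ powers of two, so the Budget Lemma gives the upper bounds in Claims 1 and 2. The Entropy Lemma gives the one in Claim 3.

For the lower bounds, suppose we place several configurations sufficiently far apart. On a compact interval of widths, each then perturbs the others arbitrarily little in $C^2$ near their trajectories. The trajectories therefore survive and move arbitrarily little. Applied to $n$ single kernels, this shows that all three counts are at least $n$. That also settles the cases in which $n/\ln\rho$, respectively $n/\rho^\kappa$, is below a constant.

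In the remaining cases, Claims 1 and 3 follow from the Relay Lemma, with $d$ proportional to $n/\ln\rho$ and to $n/\rho^\kappa$. For Claim 2, let $J=\lceil\log_2\rho\rceil$. The Relay Lemma gives an unweighted configuration of at most $n/J$ kernels with $2^{\Omega(n/J)}$ trajectories on $[1,2]$ that are $2\delta_0$-separated. Dilate it by $1,2,\dots,2^{J-1}$ and place the copies far apart. The copy dilated by $2^i$ supplies $\delta_0$-separated modes for all widths in $[2^i,2^{i+1}]$. $\square$

*Comparison with the simplex.* We finish by translating the result into the terms of [8].

**Corollary.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$.*

1. *There is a set $P\subset\mathbb R^n$ of at most $n$ points, with pairwise distances in $[\sqrt2,3\sqrt2]$, such that the sum of the unit kernels centered at $sP$ has at least $2^{cn}$ modes that all persist through one interval of $s$ of length at least $c\sqrt n$.*
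2. *There is a set $P\subset\mathbb R^n$ of at most $n$ points such that this sum has more than $n$ modes for every $s$ in an interval whose endpoints have ratio $e^{cn/\ln n}$.*

*Proof.* The modes lie in the affine hull of the centers and do not depend on the ambient space, so $\mathbb R^n$ suffices. For Claim 1, take the unweighted configuration of the Relay Lemma with $\rho=2$ and $d$ proportional to $n$, and scale it by $\sqrt2/R$. The widths in $[1,2]$ correspond to $s\in[s_1/2,s_1]$, where $s_1=\sigma_0R/\sqrt2=\Omega(\sqrt n)$. Claim 2 is the second part of the Main Theorem, with $\ln\rho=cn/\ln n$ and $c$ small. $\square$

## 4. DISCUSSION

In high dimensions, longevity alone does not show that a mode represents a cluster of its own. With suitable weights, $n$ kernels carry $2^{\Omega(\sqrt n)}$ separated modes through a change of width by a factor $2^{\sqrt n}$. Equal weights offer some protection, but only if the modes are followed rather than counted. For a ratio of order $\sqrt{n/\ln n}$, which the extra mode of the simplex attains [8], the Entropy Lemma allows at most $n^{O(\ln n)}$ separated trajectories.

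Several questions remain. What is the correct power of $\rho$ in the third part of the Main Theorem? Our $\kappa$ is large, our $\delta_0$ is small, and we have made no attempt to optimize either. Does the Budget Lemma hold without separation? This would give a singly exponential bound on the number of modes at one width. Finally, what is the trade-off between number and resilience in a fixed dimension?

## APPENDIX A

Here we prove the Candidate Lemma. The argument is a first moment computation, in the spirit of the Kac–Rice counts of critical points in [3, 9]. We show that a fixed point of the sphere is a candidate with a probability whose lower bound does not depend on $\theta$. The area of the sphere, however, grows with $\theta$.

Let $\varphi$ be the standard normal density. For each $b\in\{\frac98,\frac32\}$, take $N_b=\lfloor Kd\theta/\varphi(b\theta)\rfloor$ vectors with threshold $b\theta^2$. All vectors are independent and standard normal in $\mathbb R^d$. Fix $z$ with $|z|=\theta$, and split $g_j$ into its component $Y_j=y_j/\theta$ along $z$ and its orthogonal part $g_j^\perp$. In terms of the excess $u=\theta Y-b\theta^2$ over the threshold, we have $q=e^u$ and
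$$\lim_{d\to\infty}\frac{N_b}d\,\varphi(Y)\,\mathrm dY=Ke^{-bu-u^2/2\theta^2}\,\mathrm du. \tag{11}$$

*Change of measure.* We keep the law of the $g_j^\perp$ and replace the density of $Y_j$ by $\chi_b\varphi/Z_b$, where $Z_b$ is the normalizing constant. We set $\chi_b=1$ for $|Y|\le b\theta$. For $b=\frac98$ and $0<u\le1$, we set $\chi_b=3/(1-e^{-1/8})$. Everywhere else, $\chi_b=0$. These choices give
$$\int_0^\infty(\chi_b-1)e^{(1-b)u}\,\mathrm du=\begin{cases}16&\text{if }b=9/8,\\-2&\text{if }b=3/2.\end{cases} \tag{12}$$
Under the new law, $|y_j|\le\tau_j+1$ always holds. By (11), $N_b|Z_b-1|\le CKd$, so $Z_b\to1$ as $\theta\to\infty$.

Consider the sums
$$S_0=\sum q_j,\qquad S_1=\sum q_j(Y_j-\theta),\qquad S_2=\sum q_j\big((Y_j-\theta)^2-1\big).$$
Under the new law, the law of large numbers gives limits $S_i/d\to s_i$ in probability as $d\to\infty$. Under the original law, the terms of $S_1$ and $S_2$ have mean zero. Hence only $\chi_b-1$ contributes to $s_1$ and $s_2$. The tail $Y<-b\theta$ is negligible, since $q\le e^{-2b\theta^2}$ there and its total intensity is at most $CKd$. Using $Y-\theta=(b-1)\theta+u/\theta$, together with (11), (12), and dominated convergence, we find that as $\theta\to\infty$,
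$$\frac{s_1}{K\theta}\to\frac{16}8-\frac22=1,\qquad\frac{s_2}{K\theta^2}\to\frac{16}{64}-\frac24=-\frac14. \tag{13}$$
These opposite signs are the reason for using two thresholds. The vectors with $b=\frac98$ alone give $s_0\ge K\theta e^{\theta^2/128}/C$. For large $\theta$, we may therefore define
$$\varepsilon=\frac{s_1}{\theta s_0}\in(0,1),\qquad\lambda=1+\varepsilon.$$

*Along $z$.* The component of $r/d$ along $z$ is $(S_1-\varepsilon\theta S_0)/d$, which tends to zero. The diagonal entry of $M/d$ in this direction is
$$\frac{\varepsilon S_0-S_2+2\varepsilon\theta S_1-\varepsilon^2\theta^2S_0}d\ \longrightarrow\ \varepsilon s_0-s_2+\varepsilon^2\theta^2s_0\ge-s_2.$$
Fix a large $\theta$. With probability tending to one as $d\to\infty$, the $Y_j$ have the following properties:

- the component of $r$ along $z$ is at most $\zeta d/2$ in absolute value;
- the diagonal entry of $M$ along $z$ is at least $K\theta^2d/5$, and $\varepsilon S_0\ge\frac9{10}Kd$;
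- $\sum q_j^2\le CKd$ and $\sum q_j^2(Y_j-\lambda\theta)^2\le CK\theta^2d$;
- the likelihood ratio of the new law to the original law is at most $e^{CKd}$.

The second property uses (13). The third follows from (11), because $b<2$ and $u\le1$. The fourth holds because at most $CKd$ indices have $0<u\le1$, and $N_b|\ln Z_b|\le CKd$.

*Orthogonal to $z$.* Condition on such $Y_j$. The matrix $\Gamma^\perp$ with rows $g_j^\perp$ is still standard Gaussian. With probability at least $\frac12$, it satisfies
$$\sum q_j\,g_j^\perp(g_j^\perp)^T\preceq(S_0+C\sqrt K\,d)\,I, \tag{14}$$
$$\Big|\sum q_j(Y_j-\lambda\theta)\,g_j^\perp\Big|\le C\sqrt K\,\theta d, \tag{15}$$
$$\|\Gamma_T^\perp\|\le2\sqrt d\quad\text{for all } |T|\le\gamma d. \tag{16}$$
Indeed, (14) follows from (F2) and $q_j\le e$, and (15) follows from Markov's inequality. For (16), choose $\gamma\le1/(4\theta^2)$ so small that there are at most $e^{d/16}$ such sets $T$, and apply (F1) with $s=\sqrt d/2$.

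The vector $\sum q_jg_j^\perp$ is Gaussian with variance at most $CKd$ in each of its $d-1$ coordinates. Multiplying the volume of a ball by a lower bound on the density gives
$$\mathbb P\Big(\Big|\sum q_jg_j^\perp\Big|\le\frac{\zeta d}2\Big)\ge\Big(\frac\zeta{C\sqrt K}\Big)^{d-1}. \tag{17}$$
The conditions in (14)–(17) are closed, convex, and centrally symmetric in $\Gamma^\perp$. By (F3), they hold together with at least half the probability on the right of (17).

When they hold, we have $|r|\le\zeta d$. Also (4) follows from (16), since $|Y_j|\le2\theta$. For a vector with component $a$ along $z$ and orthogonal part $w$, the quadratic form of $M/d$ is at least
$$\tfrac15K\theta^2a^2-2C\sqrt K\,\theta|a||w|+\big(\tfrac9{10}K-C\sqrt K\big)|w|^2\ \ge\ \tfrac12K\,(a^2+|w|^2),$$
provided $K$ exceeds an absolute constant and $\theta\ge3$. Thus $z$ is a candidate.

*Counting.* Returning to the original law costs a factor $e^{-CKd}$. So the probability that (4) holds and $z$ is a candidate is at least $(\zeta e^{-CK})^{d-1}$, with $C$ independent of $\theta$ and $\zeta$. By Fubini's theorem, there is a choice of vectors that satisfies (4) and whose candidates occupy at least this fraction of the sphere of radius $\theta$.

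A ball of radius $\zeta$ centered on the sphere covers a fraction at most $(C\zeta/\theta)^{d-1}$. A maximal set of candidates at pairwise distance at least $\zeta$ therefore has at least $(\theta e^{-CK})^{d-1}$ elements. This exceeds $4^d$ once $\theta$ is large in terms of $K$, which proves the Candidate Lemma. $\square$
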